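# The fastest rates of convergence for the Shepp $p$-product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shepp's product $XY/\sqrt{X^2+Y^2}$ sends independent centered normal variables to a normal variable, and it obeys a central limit theorem. Guo and Lim recently extended that theorem to the Shepp $p$-product, with polynomial rates in Kolmogorov distance. We determine how far such rates can be improved for i.i.d. factors. For $p=2$, a symmetric non-normal factor can give convergence to the normal law at rate $\exp(-n^{2/3}/\log^\beta n)$ if and only if $\beta>1/3$. This follows from a summability criterion describing all rates attainable by symmetric factors, for every even $p$. For $p=1$ with a Cauchy limit, and for $p=\infty$ with a Weibull limit, the barrier is exponential instead. For even $p$ and symmetric factors, we also prove a reverse Berry–Esseen inequality with the best constant in the exponent. When $p=2$ and the factor is at distance at least $\delta$ from the standard normal law, the smallest possible error for $n$ factors is
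$$\exp\Bigl(-(1+o(1))\min\Bigl\{\Bigl(\frac{\sqrt3\,\pi}{2e}\,\frac n\delta\Bigr)^{2/3},\ n\log\frac1\delta\Bigr\}\Bigr)$$
as $n\to\infty$ and $\delta\to0$ in any manner.

## 1. Introduction

Shepp [11] observed that if $X$ and $Y$ are independent standard normal variables, then so is $2XY/\sqrt{X^2+Y^2}$. Quine later showed that iterating this operation leads to a normal limit for many other distributions (see [6]). Guo and Lim [7] placed both facts in the family of *Shepp $p$-products*. For even $p$ these are
$$S_p(X_1,\dots,X_n)=\frac{\operatorname{sgn}(X_1\cdots X_n)}{(X_1^{-p}+\dots+X_n^{-p})^{1/p}},$$
and the remaining cases are $S_1=1/\sum_i X_i^{-1}$ and $S_\infty=1/\max_i X_i^{-1}$.

Let $X,X_1,X_2,\dots$ be i.i.d. with $\mathbb P(X=0)=0$. Under conditions that include regular variation of index $r$ at zero, $n^{1/r}S_p(X_1,\dots,X_n)$ converges to a limit $U$ [7, Theorems 5.1–5.3]. We study the error
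$$\Delta_n(X)=\sup_{x\in\mathbb R}\bigl|\mathbb P\bigl(n^{1/r}S_p(X_1,\dots,X_n)\le x\bigr)-\mathbb P(U\le x)\bigr|.$$
In particular, $\Delta_1(X)$ is the Kolmogorov distance from $X$ to $U$. The bounds on $\Delta_n(X)$ in [7, Section 5] are polynomial, and none is smaller than $O(1/n)$. How much faster could the convergence be, under any assumptions short of $X\overset d=U$?

For the ordinary central limit theorem, Ibragimov's converse to the Edgeworth expansion [8] shows that only normal summands converge faster than every power of $n$. For finite $p$, the Shepp product corresponds to a non-normal stable limit. In that setting Hall [5] proved two-sided bounds in terms of the tails of a given summand, and Börgers and Greengard [3] proved logarithmic lower bounds outside the domain of normal attraction of symmetric stable laws. Vanishing pseudomoments are known to accelerate convergence [4], and we claim no novelty for the mere existence of superpolynomial rates. To our knowledge, the limits of this acceleration have not been determined. Our findings are as follows.

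**Attainable rates.** For even $p$ and $0<r<p$, Section 3 gives a necessary and sufficient condition for a sequence to bound $\Delta_n(X)$ for some $X$ with $|X|\overset d\ne|U|$. Every such $X$ satisfies
$$\Delta_n(X)\ge\exp\bigl(-o(n^{p/(p+r)})\bigr),$$
and the exponent $p/(p+r)$ cannot be lowered. For $p=1$ and $p=\infty$, all exponential rates are attainable, and no faster ones.

**A reverse Berry–Esseen inequality.** For even $p$ and symmetric $X$, Section 4 finds the smallest value of $\Delta_n(X)$ subject to $\Delta_1(X)\ge\delta$, up to a factor $1+o(1)$ in the exponent, as $n\to\infty$ and $\delta\to0$. This is a quantitative form of the question in [7, Section 4] of whether a Shepp product determines its factors. Its closest relatives are the stability estimates for Cramér's theorem, which go back to Sapogov; see [2], and [1] for i.i.d. summands.

**Tests and resistor networks.** Section 5 determines, up to a factor of two in the exponent, how many observed products are needed to test the law of a symmetric factor. It also translates the results to resistors in series.

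The proofs borrow two classical ideas. One is Krein's use of the logarithmic integral in the moment problem (see [9]). The other is the Beurling–Selberg method for smoothing inequalities [12].

## 2. Reduction to sums of positive variables

Except in Theorem 3.3 and its proof, $p$ is even, $0<r<p$, and
$$\alpha=r/p,\qquad q=1/\alpha,\qquad b=1/\cos(\pi\alpha/2).$$
We fix the scale of the symmetric limit $U$ so that $U^{-p}$ has the positive stable law $\mu_0$ with Laplace transform
$$L_0(z)=\exp(-bz^\alpha),\qquad \operatorname{Re}z\ge0.$$
For $(p,r)=(2,1)$ this gives $U\sim \mathrm N(0,1)$.

The density $f_0$ of $\mu_0$ is bounded, continuous and positive on $(0,\infty)$, and $f_0(y)\sim cy^{-1-\alpha}$ as $y\to\infty$ [13]. For $x\ge0$, differentiation shows that $|L_0(x+it)|$ is nonincreasing in $|t|$. Since $|(x+it)^\alpha-(it)^\alpha|\le x^\alpha$, we also have
$$|L_0(it)|=e^{-|t|^\alpha},\qquad |L_0(x+it)|\ge e^{-|t|^\alpha-bx^\alpha}.\tag{1}$$

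Let $\mu$ be the law of $X^{-p}$ and $L$ its Laplace transform. Put
$$h=L-L_0,\qquad D_n(y)=(\mu^{*n}-\mu_0^{*n})[0,y].$$
Since $S_p^{-p}=\sum_i X_i^{-p}$ and $\mu_0$ is strictly stable,
$$\sup_y|D_n(y)|\le2\Delta_n(X),\quad\text{with equality if $X$ is symmetric.}\tag{2}$$
We write $\Delta_n^{\rm TV}(X)\ge\Delta_n(X)$ for the error in total variation. For symmetric $X$ it equals $\frac12\|\mu^{*n}-\mu_0^{*n}\|_1$.

Fourier transforms are $\hat f(t)=\int e^{-ity}f(y)\,dy$, so that $\hat\mu(t)=L(it)$. Positive constants $c,C$ may depend on fixed parameters, but never on $n$, $\delta$, $t$ or $y$.

**Proposition 2.1** (Transform bounds). *If $\Delta_n(X)\le d$ with $0<d\le1$, then*
$$|L(z)^n-L_0(z)^n|\le 2d\,|z|/\operatorname{Re}z\qquad(\operatorname{Re}z>0),\tag{3}$$
$$|L(it)^n-L_0(it)^n|\le C(1+n|t|^\alpha)\,d^{\alpha/2}\qquad(t\in\mathbb R).\tag{4}$$

*Proof.* The identity $L(z)^n-L_0(z)^n=z\int_0^\infty e^{-zy}D_n(y)\,dy$ gives (3).

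For (4), let $t\ne0$ and split the integral $\int e^{-ity}\,dD_n(y)$ at $R>0$. Integration by parts bounds the contribution of $[0,R]$ by $2d(1+|t|R)$. The rest is at most $2d+2\mu_0^{*n}(R,\infty)\le2d+CnR^{-\alpha}$. Take $R=d^{-1/2}/|t|$. ∎

## 3. Attainable rates for the Shepp $p$-product

Let $d_1,d_2,\dots$ be any sequence in $(0,1]$, and define
$$\lambda_n=\sup_{k\ge n}\frac1k\log\frac1{d_k}.$$
The theorems of this section and the next are proved in Appendix B.

**Theorem 3.1** (Attainable rates, $p$ even). *Let $p$ be even and $0<r<p$. There is an $X$ with $|X|\overset d\ne|U|$ and $\Delta_n(X)\le d_n$ for all $n$ if and only if*
$$\sum_{n=1}^\infty\lambda_n^{1+p/r}<\infty.\tag{5}$$
*When (5) holds, one can choose a symmetric $X$ with $\Delta_n^{\rm TV}(X)\le d_n$ for all $n$, whose density differs from that of $U$ by a nonzero $C^\infty$ function supported in $[-1,1]$. For $(p,r)=(2,1)$ this density can also be chosen log-concave.*

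The hypothesis concerns $|X|$ because a bias in the sign alone can disappear exponentially fast. If $X$ is $|U|$ times an independent sign of mean $\theta$, then $\Delta_n(X)=|\theta|^n/2$.

**Corollary 3.2.** *Let $p$ be even and $0<r<p$. If $|X|\overset d\ne|U|$, then*
$$\log\frac1{\Delta_n(X)}=o\bigl(n^{p/(p+r)}\bigr).$$
*For $(p,r)=(2,1)$, some symmetric non-normal $X$ satisfies*
$$\Delta_n(X)\le\exp\bigl(-n^{2/3}/\log^\beta(n+1)\bigr)\quad\text{for all }n$$
*if and only if $\beta>1/3$.*

*Proof.* We have $\Delta_n(X)>0$, since $L^n=L_0^n$ would force $\mu=\mu_0$. Apply (5) with $d_n=\Delta_n(X)$. As $\lambda_n$ is nonincreasing, $n\lambda_n^{q+1}\to0$, which gives the first claim. In the second claim, (5) is equivalent to $\sum n^{-1}\log^{-3\beta}(n+1)<\infty$. ∎

Informally, an error $e^{-a}$ at step $n$ forces $|h(it)|\le e^{-ca}$ on an interval of length about $(a/n)^q$. Since $X^{-p}$ is positive, $h$ is bounded and analytic in a half-plane, so $\log|h|$ is locally integrable on the boundary. This limits the size of $a(a/n)^q$.

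For the other two products, the summability condition becomes a boundedness condition. We set $S_1=+\infty$ when the sum of reciprocals vanishes.

**Theorem 3.3** (Attainable rates, $p=1$ and $p=\infty$). *Suppose either that $p=r=1$ and $U$ is Cauchy, or that $p=\infty$, $r>0$, $U>0$ and $U^r$ is exponential. There is an $X\overset d\ne U$ with $\Delta_n(X)\le d_n$ for all $n$ if and only if $\lambda_1<\infty$.*

## 4. A reverse Berry–Esseen inequality

Theorem 3.1 concerns one distribution and all $n$. We now let the distribution depend on $n$ but keep it away from the limit. Define
$$m=\max_{y>0}\sqrt y\,f_0(y),\qquad \kappa=\frac{\pi^3(q+1)m^2}{8},$$
$$A(n,\delta)=\min\Bigl\{\Bigl(\frac{\kappa n^q}{\delta^2}\Bigr)^{1/(q+1)},\ n\log\frac1\delta\Bigr\}.$$

**Theorem 4.1** (Reverse Berry–Esseen inequality, $p$ even). *Let $p$ be even, $0<r<p$ and $0<\varepsilon<1$. There are $n_0$ and $\delta_0>0$, depending only on $\varepsilon$ and $r/p$, such that the following hold for all $n\ge n_0$ and $0<\delta\le\delta_0$.*

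(i) *Every symmetric $X$ with $\Delta_1(X)\ge\delta$ satisfies $\Delta_n(X)\ge e^{-(1+\varepsilon)A(n,\delta)}$.*

(ii) *Some symmetric $X$ with $\Delta_1(X)\ge\delta$ satisfies $\Delta_n^{\rm TV}(X)\le e^{-(1-\varepsilon)A(n,\delta)}$.*

No relation between $n$ and $\delta$ is required, and part (i) assumes no density, moments or regular variation.

For the original Shepp product, $f_0(y)=(2\pi)^{-1/2}y^{-3/2}e^{-1/(2y)}$. Hence $m^2=2/(\pi e^2)$ and $\kappa=3\pi^2/(4e^2)$, which gives the following.

**Corollary 4.2** (The normal case). *Let $(p,r)=(2,1)$. As $n\to\infty$ and $\delta\to0$,*
$$-\log\inf\bigl\{\Delta_n(X): X\text{ symmetric},\ \Delta_1(X)\ge\delta\bigr\}\sim\min\Bigl\{\Bigl(\frac{\sqrt3\,\pi}{2e}\,\frac n\delta\Bigr)^{2/3},\ n\log\frac1\delta\Bigr\}.$$

## 5. Applications

### 5.1. Testing the law of a factor

Suppose we observe $N$ independent copies of $S_p(X_1,\dots,X_n)$, but not the factors. We test $X\overset d=U$ against all symmetric $X$ with $\Delta_1(X)\ge\delta$. The *risk* of a test is its type I error plus its largest type II error.

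**Corollary 5.1.** *Let $p$ be even, $0<r<p$ and $0<\varepsilon<1$, and let $n\to\infty$ and $\delta\to0$. If $\log N\le(1-\varepsilon)A(n,\delta)$, the smallest risk tends to $1$. If $\log N\ge(2+\varepsilon)A(n,\delta)$, a Kolmogorov–Smirnov test has risk tending to $0$.*

*Proof.* Write $A=A(n,\delta)$. In the first case, Theorem 4.1(ii) gives an alternative whose sample law is within $Ne^{-(1-\varepsilon/2)A}\to0$ of the null in total variation.

In the second case, every alternative has $\Delta_n(X)\ge d:=e^{-(1+\varepsilon/4)A}$. Reject when the empirical distribution function is at distance at least $d/2$ from the null one. The Dvoretzky–Kiefer–Wolfowitz inequality [10] bounds each error by $2e^{-Nd^2/2}$, which tends to $0$. ∎

### 5.2. Resistors in series

As in [7, Section 7.2], resistors with i.i.d. positive conductances $C_i$ have total conductance $S_1(C_1,\dots,C_n)$ when placed in series. Write $C_i=X_i^2$ with $X_i$ symmetric. Then $S_1(C_1,\dots,C_n)=S_2(X_1,\dots,X_n)^2$, so our results for $p=2$ apply with all Kolmogorov distances doubled.

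For example, unless $C_1\sim\chi_1^2$, the distance from $n^2S_1(C_1,\dots,C_n)$ to $\chi_1^2$ is at least $\exp(-o(n^{2/3}))$. The exponent $2/3$ is optimal.

## 6. Discussion

The polynomial rates in [7] can be improved greatly for suitable factors, and Theorems 3.1 and 3.3 identify where the improvement stops. Identical distribution is essential to the lower bounds. Splitting the Lévy measure of $\mu_0^{*n}$ into $n$ non-stable parts of infinite mass gives independent symmetric factors whose normalized product has exactly the law of $U$.

Theorem 4.1 gives the sharp constant only when both $n\to\infty$ and $\delta\to0$. We do not determine the constant when one of the two stays fixed.

## Appendix A. Preliminary results

We use the following standard facts about bounded analytic functions (see [9]).

**Theorem A.1.** *Let $H\not\equiv0$ be bounded and analytic on $\operatorname{Re}z>0$, with boundary values $H(it)$.*

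(i) *The function $\log|H(it)|$ is locally integrable, and for $\sigma>0$,*
$$\log|H(\sigma+iv)|\le\frac1\pi\int\frac{\sigma\log|H(iu)|}{\sigma^2+(u-v)^2}\,du.$$

(ii) (Paley–Wiener) *If $\phi\in L^2$ is supported in $[y_1,\infty)$, then so is the function with Fourier transform $H(it)\hat\phi(t)$.*

**Lemma A.2** (Taking roots). *Let $L$ and $L_0$ be continuous functions on a path $\Gamma$, both equal to $1$ at its starting point, with $L_0$ nowhere zero.*

(i) *If $|(L/L_0)^n-1|<1$ on $\Gamma$, then $|L/L_0-1|\le|(L/L_0)^n-1|$ on $\Gamma$.*

(ii) *If $|L_0|$ is nonincreasing along $\Gamma$ and $|L^n-L_0^n|\le\theta^n$ there, then $|L-L_0|\le3\theta$ on $\Gamma$.*

*Proof.* Put $w=(L/L_0)^n-1$. In (i), continuity forces $L/L_0$ to be the principal root $(1+w)^{1/n}$. The binomial series gives
$$|(1+w)^{1/n}-1|\le1-(1-|w|)^{1/n}\le|w|.$$

For (ii), at a point where $|L_0|>\theta$, part (i) applies to the path up to that point. It gives $|L-L_0|\le|L_0|(\theta/|L_0|)^n\le\theta$. At any other point $|L_0|\le\theta$ and $|L|^n\le2\theta^n$. ∎

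**Lemma A.3** (Smoothing). *Let $\rho,\rho_0$ be finite positive measures on $\mathbb R$, and let $\rho_0$ have density at most $m_0$. If $|\hat\rho-\hat\rho_0|\le\theta$ on $[-\omega,\omega]$, then for every compact interval $I$,*
$$|\rho(I)-\rho_0(I)|\le\frac{2\pi m_0}{\omega}+C\theta\log(2+\omega|I|).$$

*Proof.* Selberg's construction [12] gives continuous integrable functions $s_-\le\mathbf 1_I\le s_+$ with $\|s_\pm-\mathbf 1_I\|_1=2\pi/\omega$ and $\hat s_\pm$ supported in $[-\omega,\omega]$. Thus $|\hat s_\pm(t)|\le\min(|I|,2/|t|)+2\pi/\omega$, and
$$\rho(I)-\rho_0(I)\le\int(s_+-\mathbf 1_I)\,d\rho_0+\int s_+\,d(\rho-\rho_0)\le\frac{2\pi m_0}\omega+\frac\theta{2\pi}\int_{-\omega}^\omega|\hat s_+|.$$
The opposite inequality uses $s_-$. ∎

**Lemma A.4** (Perturbations of the stable law). *Let $K\ge1$, $0<\varepsilon<1$ and $\ell(t)=\min(|t|^\alpha,K)$. Let $X$ be symmetric and let $\mu$ have density $f_0+g$, where $\hat g\in C^1$ and*
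$$|\hat g(t)|\le\varepsilon e^{-K}\min(1,|t|).$$
*Then for all $n\ge1$, with $C$ depending only on $\alpha$,*
$$\Delta_n^{\rm TV}(X)\le Cn^2\Bigl\|e^{-(1-\varepsilon)(n-2)\ell}\bigl((1+|t|^{\alpha-1})|\hat g|+|\hat g'|\bigr)\Bigr\|_2.$$

*Proof.* Since $\min(1,|t|)\le\ell(t)\le K$, both $|\hat\mu|$ and $|\hat\mu_0|$ are at most
$$e^{-\ell}(1+\varepsilon\ell)\le e^{-(1-\varepsilon)\ell}=:\varrho.$$
The function $E=\hat\mu^n-\hat\mu_0^n$ is locally absolutely continuous, and
$$E'=n\hat\mu^{n-1}\hat g'+n(\hat\mu^{n-1}-\hat\mu_0^{n-1})\hat\mu_0'.$$
As $|\hat\mu_0'(t)|\le C|t|^{\alpha-1}$, we obtain
$$|E|\le n\varrho^{n-1}|\hat g|,\qquad |E'|\le n\varrho^{n-1}|\hat g'|+Cn^2\varrho^{n-2}|t|^{\alpha-1}|\hat g|.$$
Now apply $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$, which follows from the Cauchy–Schwarz inequality and Plancherel's theorem. ∎

**Lemma A.5** (A localized sawtooth). *For every $\theta<\pi$ there is a real Schwartz function $G$ with $\max G>\theta$ and $\inf G'>-1$, such that $\hat G$ has compact support in $\{|t|\ge1\}$.*

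*Proof.* Let $Q(x)=2\sum_{j=1}^k(1-j/k)\sin(jx)/j$. Positivity of the Fejér kernel gives $Q'\ge-1$. Also $Q(x)\to\pi-x$ on $(0,2\pi)$ as $k\to\infty$. Fix $k$ and $\vartheta\in(0,1)$ with $\vartheta\max Q>\theta$.

Take a Schwartz function $\zeta$ with $0\le\zeta\le1=\zeta(0)$ and $\hat\zeta$ supported in $[-1,1]$. For $\gamma>0$ put
$$G(x)=\vartheta\,\zeta(\gamma x)\,Q\bigl((1+\gamma)x\bigr).$$
Then $\hat G$ has the required support, and $G'\ge-\vartheta(1+\gamma)-C\gamma$. Since $\max G\to\vartheta\max Q$ as $\gamma\to0$, any small $\gamma$ will do. ∎

## Appendix B. Main proofs

### B.1. Proofs in Section 3

**Proof of Theorem 3.1, necessity.** Put $a_n=\log(1/d_n)$. The function $h$ is bounded by $2$, and $h\not\equiv0$ because $|X|\overset d\ne|U|$. By Theorem A.1(i), the nonnegative function
$$V(t)=\log\bigl(2/|h(it)|\bigr)$$
is locally integrable.

On the interval $n|t|^\alpha\le\alpha a_n/8$, equations (1) and (4) give
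$$|(L/L_0)^n(it)-1|\le C(1+a_n)e^{-3\alpha a_n/8}.$$
Once $a_n$ exceeds a constant, the right side is at most $e^{-\alpha a_n/4}<1$, and Lemma A.2(i) gives $|h(it)|\le e^{-\alpha a_n/4}$. Since $V\ge0$, it follows that for every $n$,
$$V(t)\ge\alpha a_n/4-C\qquad\text{whenever } n|t|^\alpha\le\alpha a_n/8.\tag{6}$$

For $t>0$, let $N(t)\le\infty$ be the number of $n$ with $\alpha\lambda_n/8>t^\alpha$. If $1\le n\le N(t)$, then some $k\ge n$ satisfies $\alpha a_k/8>kt^\alpha\ge nt^\alpha$. Applying (6) to this $k$ yields
$$V(t)\ge2t^\alpha N(t)-C.$$
Thus $N$ is finite almost everywhere. In particular some $\lambda_n$ is finite, and hence so is $\lambda_1$. Therefore $N$ has bounded support, and
$$\frac1{1+\alpha}\sum_n\Bigl(\frac{\alpha\lambda_n}8\Bigr)^{q+1}=\int_0^\infty t^\alpha N(t)\,dt<\infty.\qquad∎$$

**Proof of Theorem 3.1, sufficiency.** Put $\eta_n=2\lambda_n+n^{-1/2}$ and $\tau_n=e\,\eta_n^q$. The sequence $\eta_n$ is nonincreasing. By (5) and $q>1$, we have $\sum\eta_n\tau_n<\infty$. Using principal powers, define
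$$B(z)=\prod_{k=1}^\infty\Bigl(1+\frac{\tau_k}z\Bigr)^{-\eta_k},\qquad\operatorname{Re}z\ge0,\ z\ne0.$$
The product converges to a nonvanishing function that is analytic in the open half-plane, and each factor has modulus at most $1$. Termwise differentiation gives
$$|(\log B)^{(j)}(z)|\le j!\,|z|^{-j-1}\sum_k\eta_k\tau_k.\tag{7}$$

For every $n$ we have $|B(it)|\le\prod_{k\le n}(|t|/\tau_k)^{\eta_k}$. Consequently,
$$|B(it)|\le e^{-n\eta_n}\qquad\text{for }|t|\le\eta_n^q.\tag{8}$$
Since $\sum\eta_k=\infty$, the same bound shows that $B(it)$ vanishes faster than every power of $t$ at zero. By (7), setting $B(0)=0$ makes $B(it)$ a smooth function of $t$ with bounded derivatives, and $|B'(it)|\le Ct^{-2}|B(it)|$.

Let $\phi$ be the second derivative of a nonzero real $C^\infty$ function supported in $[1,2]$. For $\theta>0$, define $g$ by
$$\hat g(t)=\theta B(it)\hat\phi(t).$$
Then $g$ is a nonzero real Schwartz function with integral zero. By Theorem A.1(ii) it is supported in $[1,\infty)$, where $f_0(y)\ge cy^{-1-\alpha}$. So $f_0+g$ is a probability density for small $\theta$. Let $X$ be symmetric, with $X^{-p}$ having this density.

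Because $\hat\phi(t)=O(t^2)$ at zero, there is a fixed $u\in L^2$ with
$$(1+|t|^{\alpha-1})|\hat g|+|\hat g'|\le\theta\,|B(it)|\,u(t).$$
For small $\theta$, Lemma A.4 applies with $K=\eta_1$ and $\varepsilon=1/2$. Moreover,
$$|B(it)|\,e^{-n\ell(t)/2}\le e^{-n\eta_n/2}\qquad\text{for all }t.$$
Indeed, this follows from (8) when $|t|\le\eta_n^q$, and from $\ell(t)\ge\eta_n$ otherwise. As $e^{\ell}\le e^{\eta_1}$, we conclude that
$$\Delta_n^{\rm TV}(X)\le C\theta n^2e^{-\sqrt n/2}e^{-n\lambda_n}.$$
For small $\theta$ this is at most $d_n$ for every $n$.

The density of $X$ is $\frac p2|x|^{-p-1}(f_0+g)(x^{-p})$. The part coming from $g$ is $\theta$ times a fixed $C^\infty$ function supported in $[-1,1]$. In the normal case, the second derivative of the log-density therefore tends uniformly to $-1$ as $\theta\to0$, which gives log-concavity. ∎

**Proof of Theorem 3.3.** Here $\mu$ and $\mu_0$ denote the laws of $1/X$ and $1/U$. Taking reciprocals changes Kolmogorov distances by a factor of at most two. If $\lambda_1=\infty$, then $d_n^{1/n}\to0$ along a subsequence, and we must show that $\mu=\mu_0$. If $\lambda_1<\infty$, it suffices to achieve $\Delta_n(X)\le e^{-Kn}$ with $K=\lambda_1+1$.

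*The case $p=\infty$.* The distribution functions $F,F_0$ of $\mu,\mu_0$ satisfy
$$|F-F_0|^n\le|F^n-F_0^n|\le2d_n,$$
which proves necessity. For sufficiency, take $X_i=\min(U_i,u)$, where the $U_i$ are independent copies of $U$ and $\mathbb P(U>u)=e^{-K}$. Then $\min_iX_i=\min_iU_i$ outside an event of probability $e^{-Kn}$.

*The case $p=1$.* Now $\mu_0$ is Cauchy. The proof of (4), with $[-R,R]$ in place of $[0,R]$, gives
$$|\hat\mu(t)^n-\hat\mu_0(t)^n|\le C(1+n|t|)d_n^{1/2}.$$
Lemma A.2(ii), applied on the segment from $0$ to $t$, yields
$$|\hat\mu(t)-\hat\mu_0(t)|\le3\bigl(C(1+n|t|)\bigr)^{1/n}d_n^{1/(2n)}.$$
This proves necessity.

For sufficiency, we use the familiar device of changing a characteristic function away from the origin. Let $g\ne0$ be a real Schwartz function whose transform has compact support in $\{|\hat\mu_0|\le e^{-K-2}\}$. For small $\theta>0$, the measure $\mu=\mu_0+\theta g\,dy$ is a probability law, and $|\hat\mu|\le e^{-K-1}$ on that support. Fourier inversion gives
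$$\Delta_n(X)\le\frac1\pi\int\frac{|\hat\mu^n-\hat\mu_0^n|}{|t|}\,dt\le C\theta ne^{-(K+1)(n-1)}.$$
For small $\theta$ this is at most $e^{-Kn}$ for every $n$. ∎

### B.2. Proofs in Section 4

Throughout, $\varepsilon$ is fixed and small, $n$ is large and $\delta$ is small. All constants and thresholds depend only on $\varepsilon$ and $\alpha$. For $a>0$, put
$$\tau=(a/n)^q,\qquad W(t)=(a-n|t|^\alpha)_+.$$
Then $W$ is supported in $[-\tau,\tau]$, and the definition of $\kappa$ gives
$$M:=\frac1\pi\int W=\frac{2a\tau}{\pi(q+1)}=\frac{\pi^2m^2}4\cdot\frac{a^{q+1}}{\kappa n^q}.\tag{9}$$

**Proof of Theorem 4.1(i).** We treat the two terms of $A(n,\delta)$ separately. In each case we show that too small a value of $\Delta_n(X)$ forces $\Delta_1(X)<\delta$.

Let $R=\delta^{-2q}$. For $0<x\le\delta^2/R$, define the tilted measures $\tilde\mu=e^{-xy}\mu$ and $\tilde\mu_0=e^{-xy}\mu_0$. Their difference $\nu$ has Laplace transform $h(x+z)$. Tilting changes the mass of a subset of $[0,R]$ by at most $xR$. For $y>R$ we have $|D_1(y)|\le|D_1(R)|+\mu_0(R,\infty)$. Hence, by (2),
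$$2\Delta_1(X)\le\sup_{0\le y\le R}|\nu[0,y]|+C\delta^2.\tag{10}$$

*The first term.* Define $a$ by $a^{q+1}=(1+\varepsilon)^4\kappa n^q/\delta^2$, and suppose that $\Delta_n(X)\le e^{-(1+\varepsilon)a}$. Here $a\to\infty$, and each of $n$, $1/\delta$ and $\tau$ is bounded by a fixed power of $a$. Take $x=a^{-k}$, with a fixed $k$ so large that $x\le\delta^2/R$ and $nbx^\alpha\le1$.

*Step 1: a bound on a vertical line.* For $|t|\le\tau$ and large $a$, equations (1) and (3) give
$$|(L/L_0)^n(x+it)-1|\le2(1+\tau/x)\,e^{1-(1+\varepsilon)a+n|t|^\alpha}<e^{-W(t)}.$$
On the segment $[0,x]$, the same quantity is at most $2e^{1-a}<1$. Apply Lemma A.2(i) to the paths from $0$ through $x$ to $x\pm i\tau$. Together with $|h|\le2$, this gives
$$|h(x+it)|\le2e^{-W(t)}\qquad(t\in\mathbb R).$$

*Step 2: inverting the half-plane.* The function $H(s)=h(x+1/s)$ is bounded and analytic on $\operatorname{Re}s>0$, and $|H(iu)|\le2e^{-W(1/u)}$.

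The function $W(1/u)$ is even and nondecreasing in $|u|$, so it is a mixture of indicators of sets $\{|u|>u_0\}$. A Cauchy law of given scale assigns the least mass to such a set when it is centered at zero. Also, $W(1/u)$ vanishes for $|u|\le1/\tau$. With $\sigma=\sqrt\varepsilon/\tau$, Theorem A.1(i) therefore gives, for all real $v$,
$$\log\frac{|H(\sigma+iv)|}2\le-\frac\sigma\pi\int\frac{W(1/u)}{\sigma^2+u^2}\,du\le-\frac{\sigma M}{1+\varepsilon}.\tag{11}$$

*Step 3: passing to the square root.* Put
$$\psi(u)=\int\cos(u\sqrt y)\,\nu(dy),\qquad\Psi(u)=\int_0^u\psi.$$
Integrating the classical identity
$$\int_0^\infty e^{-s\xi}\,\frac{\sin(2\sqrt{\xi y})}{\sqrt y}\,d\xi=\sqrt\pi\,s^{-3/2}e^{-y/s}$$
against $\nu$ shows that $\Psi(2\sqrt\xi)$ has Laplace transform $\sqrt\pi\,s^{-3/2}H(s)$. This transform is integrable on the line $\operatorname{Re}s=\sigma$. Laplace inversion and (11) give
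$$|\Psi(2\sqrt\xi)|\le C\sigma^{-1/2}\exp\Bigl(\sigma\xi-\frac{\sigma M}{1+\varepsilon}\Bigr).$$

Set $\omega=2\sqrt M/(1+\varepsilon)$. By (9), $\omega=(1+\varepsilon)\pi m/\delta$, and $\sigma M$ is a positive constant times $a$. It follows that $|\Psi|\le e^{-ca}$ on $[-\omega,\omega]$.

The tilting ensures that $|\psi'|\le2\sup_y\sqrt y\,e^{-xy}\le x^{-1/2}$. Comparing $\psi(u)$ with its mean over an adjacent subinterval of $[-\omega,\omega]$ of length $e^{-ca/2}$, we get
$$|\psi(u)|\le(2+x^{-1/2})\,e^{-ca/2}\qquad(|u|\le\omega).$$
This is smaller than every fixed power of $\delta$.

*Step 4: smoothing.* Let $\rho,\rho_0$ be the symmetric measures on $\mathbb R$ whose images under $v\mapsto v^2$ are $\tilde\mu,\tilde\mu_0$. Then $\hat\rho-\hat\rho_0=\psi$, and $\rho_0$ has density $|v|f_0(v^2)e^{-xv^2}\le m$. Lemma A.3 with $I=[-\sqrt y,\sqrt y]$, followed by (10), yields
$$2\Delta_1(X)\le\frac{2\pi m}\omega+C\delta^2=\frac{2\delta}{1+\varepsilon}+C\delta^2<2\delta.$$

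*The second term.* Suppose now that $\Delta_n(X)\le\delta^{(1+\varepsilon)n}$. Take
$$x=\delta^2/R,\qquad\omega=\delta^{-2},\qquad\theta=\delta^{1+\varepsilon/2}.$$
On the paths from $0$ through $x$ to $x\pm i\omega$, equation (3) gives, for large $n$,
$$|L^n-L_0^n|\le2(1+\omega/x)\,\delta^{(1+\varepsilon)n}\le\theta^n.$$
Since $|L_0|$ is nonincreasing along these paths, Lemma A.2(ii) gives $|\hat\nu|\le3\theta$ on $[-\omega,\omega]$. Apply Lemma A.3 to $\tilde\mu$ and $\tilde\mu_0$, and then use (10):
$$2\Delta_1(X)\le C\delta^2+C\theta\log(1/\delta)<2\delta.$$

Together, the two cases show that $\Delta_1(X)\ge\delta$ implies $\Delta_n(X)\ge\exp(-(1+\varepsilon)^3A(n,\delta))$. As $\varepsilon$ is arbitrary, (i) follows. ∎

**Proof of Theorem 4.1(ii).** We add a narrow sawtooth to $f_0$. We then modify it slightly, so that it lives on the positive half-line and has a very small transform near zero.

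Let $a=(1-\varepsilon)A(n,\delta)$. Choose $y_0$ with $\sqrt{y_0}f_0(y_0)=m$, and put
$$T=\frac{\sqrt{1-\varepsilon}\;\pi f_0(y_0)}{2\delta},\qquad K=(1-\varepsilon)\log\frac1\delta.$$
By (9) and $q>1$,
$$a\le nK,\qquad\tau\le K^q=o(T),\qquad M\le(1-\varepsilon)y_0T^2.\tag{12}$$

Fix $G$ from Lemma A.5 with $\max G>(1-\varepsilon)^{1/4}\pi$, and define
$$g_0(y)=f_0(y_0)\,G'\bigl(T(y-y_0)\bigr).$$
Then $\hat g_0$ is supported in $T\le|t|\le CT$, with $|\hat g_0|\le C/T$. Moreover,
$$\sup_y\int_{-\infty}^yg_0\ge2\delta(1-\varepsilon)^{-1/4}.\tag{13}$$

*Step 1: a multiplier that damps low frequencies.* Fix an even $w\in C_c^\infty(-2,2)$ with
$$w(t)\ge(1-|t|^\alpha)_+,\qquad\int w\le\frac{2(1+\varepsilon)}{q+1}.$$
For $\operatorname{Re}z>0$, define
$$J(z)=\frac1\pi\int\frac{w(u)}{z-iu}\,du,\qquad B(z)=\Bigl(\frac z{1+z}\Bigr)^4e^{-aJ(z/\tau)}.$$
Since $\operatorname{Re}J$ is the Poisson integral of $w$, we have $|B|\le1$.

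The formula $J(z)=\pi^{-1}\int_0^\infty e^{-zy}\hat w(y)\,dy$ shows that $J$ is smooth up to the boundary. Combined with the definition of $J$ for $|z|\ge3$, it gives $|J^{(j)}(z)|\le C_j|z|^{-j-1}$. Now $aw(t/\tau)\ge W(t)$, and $a\tau\le CT^2$ by (12). Hence
$$|B(it)|\le\min(1,t^4)\,e^{-W(t)},\qquad|B^{(j)}(it)|\le CT^{2j}e^{-W(t)}\quad(j=1,2).\tag{14}$$

*Step 2: dividing by the multiplier.* Define the real Schwartz function $\phi_0$ by $\hat\phi_0(t)=\hat g_0(t)/B(it)$ on the support of $\hat g_0$, and $\hat\phi_0=0$ elsewhere. For $|t|\ge T$,
$$\frac1{B(it)}=\Bigl(1+\frac1{it}\Bigr)^4e^{-i\Theta(t)},\qquad\Theta(t)=\frac{a\tau}\pi\int\frac{w(u)}{t-\tau u}\,du.$$
Put $y_1=\varepsilon^2y_0/4$. By (12), for $|t|\ge T$ and small $\delta$,
$$0\le-\Theta'(t)\le\frac{(1+\varepsilon)M}{(T-2\tau)^2}\le y_0-3y_1,\qquad|\Theta^{(j)}(t)|\le C_jT^{1-j}.\tag{15}$$

Substituting $t=Ts$ in the inversion formula gives
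$$\phi_0^{(j)}(y)=\frac{f_0(y_0)}{2\pi}\int e^{iT\Lambda(s)}(iTs)^j\Bigl(1+\frac1{iTs}\Bigr)^4\widehat{G'}(s)\,ds,$$
where $\Lambda(s)=s(y-y_0)-\Theta(Ts)/T$. Suppose $y\le2y_1$. On the support of $\widehat{G'}$, equation (15) gives
$$\Lambda'(s)\le y-3y_1\le-c(1+|y|),$$
and each higher derivative of $\Lambda$ is uniformly bounded. Integrating by parts $k$ times, we obtain
$$|\phi_0^{(j)}(y)|\le C_{j,k}\,T^{j-k}(1+|y|)^{-k}\qquad(y\le2y_1).\tag{16}$$

*Step 3: the perturbation.* Fix a smooth function $\chi$ that equals $0$ on $(-\infty,y_1]$ and $1$ on $[2y_1,\infty)$. Put $\phi=\chi\phi_0$ and $\phi_1=\phi_0-\phi$. By (16), every Schwartz seminorm of $\phi_1$, and hence of $\hat\phi_1$, is $O(T^{-k})$ for every $k$. Define $g$ by
$$\hat g(t)=B(it)\hat\phi(t)=\hat g_0(t)-B(it)\hat\phi_1(t).\tag{17}$$

The first expression shows that $g$ is real and, by Theorem A.1(ii), supported in $[y_1,\infty)$. By (14), the function $B(it)\hat\phi_1(t)$ and its second derivative have $L^1$ norms $O(T^{-2})$. The second expression in (17) therefore gives
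$$|g(y)-g_0(y)|\le\frac{CT^{-2}}{1+y^2},\qquad|\hat g(t)|\le C\delta\min(1,|t|).\tag{18}$$
In particular, $\int g=0$.

We next check that $f_0+g\ge0$. Since $\inf G'>-1$, we have $f_0+g_0\ge c$ on a fixed neighborhood of $y_0$. Outside this neighborhood, $|g_0(y)|\le CT^{-2}/(1+y^2)$. On $[y_1,\infty)$ we have $f_0(y)\ge c/(1+y^2)$. So (18) gives positivity on $[y_1,\infty)$ for small $\delta$, and $g$ vanishes elsewhere.

Let $X$ be symmetric, with $X^{-p}$ having density $f_0+g$. By (2), (13) and (18),
$$\Delta_1(X)\ge\delta(1-\varepsilon)^{-1/4}-C\delta^2\ge\delta.$$

*Step 4: the error for $n$ factors.* Since $e^{-K}=\delta^{1-\varepsilon}$, equation (18) shows that Lemma A.4 applies for small $\delta$.

By (15), both $\hat\phi_0$ and $\hat\phi_0'$ are $O(1/T)$, and they are supported in a set of measure $O(T)$. Thus $\|\hat\phi\|_2+\|\hat\phi'\|_2\le C$. From (14) and the first expression in (17),
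$$(1+|t|^{\alpha-1})|\hat g|+|\hat g'|\le CT^2e^{-W}\bigl(|\hat\phi|+|\hat\phi'|\bigr).$$
Finally, $a\le nK$ implies $W(t)+n\ell(t)\ge a$ for all $t$. Lemma A.4 now gives
$$\Delta_n^{\rm TV}(X)\le Cn^2T^2\exp\bigl(-(1-\varepsilon)(1-2/n)a\bigr).$$
As $n\to\infty$ and $\delta\to0$, we have $\log(nT)=o(A(n,\delta))$. The right side is therefore at most $e^{-(1-3\varepsilon)A(n,\delta)}$. As $\varepsilon$ is arbitrary, (ii) follows. ∎
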